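# The Minimax Value of Unpaired Responses in Latent Embedding Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning neural and stimulus embeddings is a multi-output regression problem with few pairs and many unpaired responses. Xu, Yan and Li (2026) gave a generalization bound for this problem over networks with entry-wise $\ell_q$ constraints, $1\le q\le2$. We determine the optimal bound, up to logarithmic factors, for every number of pairs $n$, number of unpaired responses $N$, and output dimension $m$. The unpaired responses are worth $\min\{\sqrt{mN},N^{2/(4-q)}\}$ pairs, until the error reaches an explicit floor. With isotropic noise and $m=n$, they improve the rate from $n^{-1/3}$ to $n^{-1/2}$ when $q=4/3$, and from no polynomial rate to $n^{-1/3}$ when $q=2$. The upper bound needs neither a quadratic growth condition nor an accurate inverse mapping. The lower bound also shows that, for $q>1$, the earlier bound cannot hold with a dimension-free constant.

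## 1 Introduction

Brain decoding systems reconstruct a stimulus by mapping an embedding of the recorded brain activity to an embedding of the stimulus. This map is learned from pairs, each of which costs scanner time. Stimulus embeddings without a recording cost almost nothing. It is therefore natural to ask how many pairs they can replace.

Xu, Yan and Li (2026) studied this setting with norm-constrained multi-layer perceptrons and proposed inverse semi-supervised learning (ISL). Their main theorem bounds the risk of ISL by an approximation error plus terms of order $(n+N)^{-1/2}$ and $n^{-1/2}$, up to logarithms. Any gain from the unpaired sample enters through a population residual whose size is not quantified, and there is no lower bound. The theorem thus leaves open whether unpaired responses can change the rate of convergence.

In this article, we answer that question for the same networks. First, we construct an estimator that uses the second moments of the unpaired responses to discard candidate networks. We prove a generalization bound for it that is explicit in $n$, $N$, $m$, $q$ and the anisotropy of the noise, and that uses neither of the two assumptions of the earlier theorem. Second, we show that no estimator improves this bound by more than logarithmic factors. Finally, we characterize when unpaired responses help. For high-dimensional outputs with isotropic noise, they can restore the rate $n^{-1/2}$ exactly when $q\le2\sqrt3-2$.

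Several lines of work are closely related. For $\ell_1$-regularized networks trained on pairs alone, bounds of order $n^{-1/2}$ are due to Taheri, Xie and Lederer (2021) and Lederer (2024), and a scalar lower bound to Golestaneh, Taheri and Lederer (2024). Shenouda et al. (2024, Remark 4) point to minimax rates for multi-output networks as a topic for further study. Brogat-Motte et al. (2020) used unpaired outputs to learn an output subspace in kernel regression, and we borrow that idea; their risk bound does not improve on the usual supervised rate. Brogat-Motte et al. (2022) proved statistical gains for reduced-rank kernel regression, and Balabdaoui and Chen (2026) combined matched and unmatched samples in linear regression. To our knowledge, the optimal dependence on $(n,N,m)$ for norm-constrained networks was not known.

Our results concern statistical limits. The estimator differs from ISL and is not computationally efficient, and we do not optimize the logarithmic factors or the dependence on depth.

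Section 2 sets up the problem. Section 3 gives the method and its guarantees. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Alignment Setup

We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in\mathbb R^d\times\mathbb R^m$. Independently, we observe i.i.d. copies $Y_{n+1},\dots,Y_{n+N}$ of $Y$. Put
$$f^*(X)=\mathbb E(Y\mid X),\qquad e=Y-f^*(X),\qquad \Sigma=\mathbb E\,ee^T,\qquad S=\mathbb E\,YY^T .$$
We write $\|f\|^2=\mathbb E\|f(X)\|_2^2$ and $\|f\|_n^2=n^{-1}\sum_{i\le n}\|f(X_i)\|_2^2$. The symbol $\|\cdot\|_0$ counts nonzero entries, and $P_W$ is the orthogonal projection onto a subspace $W$.

Fix $q\in[1,2]$, with conjugate exponent $q'$. The networks are
$$f_\Theta(x)=\theta_L\phi_L(\theta_{L-1}\cdots\phi_1(\theta_0x)\cdots),\qquad \Theta\in\mathcal M_q=\{\Theta:\max_l\|\theta_l\|_q\le1\}.$$
Here $L\ge1$, the matrix norms are entry-wise, and each $\phi_l$ is a coordinate-wise 1-Lipschitz function with $\phi_l(0)=0$. Let $p$ be the total number of weights, so that $p\ge m\vee d$, and put $\ell=\log(2np)$. Since ISL returns a sum of two networks, we use the benchmark
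$$\mathcal F=\{f_\Theta+f_{\Theta'}:\Theta,\Theta'\in\mathcal M_q\},\qquad \mathcal A=\inf_{f\in\mathcal F}\|f-f^*\|^2 .$$

Theorem 1 of Xu, Yan and Li (2026) assumes local quadratic growth of the risk and a bounded error for an estimate $\widehat g$ of $\mathbb E(X\mid Y)$. It states that, with probability tending to one,
$$\|\widehat f_{\rm ISL}-f^*\|^2\lesssim\inf_{\Theta\in\mathcal M_q}\|f_{\Theta^*_{\rm aug}}+f_\Theta-f^*\|^2+\gamma_{n+N}\|\theta^*_{L,\rm aug}\|_q^q+\gamma_n\|\theta^*_{L,\rm res}\|_q^q+\gamma_n^2. \tag{1}$$
Here $\gamma_j=v_\infty\{L\log^3(jmp)/j\}^{1/2}$ and $v_\infty^2=n^{-1}\sum_i\|X_i\|_\infty^2$. The parameter $\Theta^*_{\rm aug}$ minimizes $n\|f^*-f_\Theta\|^2+N\,\mathbb E\|Y-f_\Theta(\widehat g(Y))\|_2^2$ over $\mathcal M_q$, and $\Theta^*_{\rm res}$ attains the infimum in (1). That infimum is at least $\mathcal A$.

## 3 Semi-supervised Learning by Moment Screening

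### 3.1 Methodology

For every subspace $W$,
$$\|P_Wf^*\|^2=\operatorname{tr}(P_WS)-\operatorname{tr}(P_W\Sigma).$$
The unpaired responses therefore limit how much energy a plausible network can place in $W$. We impose this limit on subspaces with sparse spanning sets, where it can be estimated accurately.

Let $\widehat S=N^{-1}\sum_{i>n}Y_iY_i^T$, with $\widehat S=0$ if $N=0$, and let $H=40n^2p^2$. Define $\mathcal W(s)$ as the family of subspaces spanned by vectors $v_1,v_2,\ldots\in\{-H,\dots,H\}^m$ with
$$\sum_a\|v_a\|_0^{1/2}\le s .$$
Thus $\mathcal W(0)$ contains only the zero subspace, and $\mathcal W(s)=\mathcal W(m^2)$ for $s\ge m^2$.

Fix a finite set $\mathcal F_0\subset\mathcal F$ that approximates each member of $\mathcal F$ within $3/n$, uniformly on the unit $\ell_{q'}$ ball. We require that, in its networks, all rows of $\theta_0,\dots,\theta_{L-1}$ have $\ell_q$ norms that are multiples of $1/(np)$. Lemma 1 shows that such a set exists.

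Let $\mathcal I$ be the grid of all $\alpha=(s,\tau,\beta,\varepsilon)$ with $s\in\{0,\dots,m^2\}$, $\tau,\beta,\varepsilon\in n^{-1}\mathbb Z\cap[-n,n]$ and $\varepsilon>0$. Let $\sigma$ be the constant in Assumption 1 below.

> **Algorithm 1 (Moment screening).**
>
> **Step 1.** For each $\alpha\in\mathcal I$, let $\mathcal C_\alpha$ be the set of $f\in\mathcal F_0$ such that
> $$\|P_Wf\|_n^2\le4\operatorname{tr}(P_W\widehat S)-\tau\dim W+\beta\quad\text{for all }W\in\mathcal W(s).$$
> **Step 2.** Scanning $\mathcal F_0$ in a fixed order, extract a maximal set $\mathcal N_\alpha\subset\mathcal C_\alpha$ whose distinct members satisfy $\|f-f'\|_n^2>\varepsilon$.
>
> **Step 3.** Over $\alpha\in\mathcal I$ and $f\in\mathcal N_\alpha$, minimize
> $$\sum_{i\le n}\|Y_i-f(X_i)\|_2^2+4\sigma^2\log|\mathcal N_\alpha|.$$
> **Output.** The minimizing function $\widehat f$.

We make two remarks. First, Step 3 is penalized model selection in the manner of Barron, Birgé and Massart (1999). The choice $s=0$ switches the screening off, so the procedure can ignore an uninformative unpaired sample. Second, the procedure never estimates a principal subspace. The analysis instead shows that the networks surviving Step 1 have small metric entropy.

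### 3.2 Theoretical analysis

We use one regularity condition.

**Assumption 1.** For some $\sigma\ge1$, almost surely $\|X\|_{q'}\le1$, $\|f^*(X)\|_2\le\sigma$, and $\mathbb E\{\exp\langle u,e\rangle\mid X\}\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\mathbb R^m$.

The input condition fixes the scale; at $q=1$ it gives $v_\infty\le1$. The noise condition is that of Xu, Yan and Li (2026), imposed conditionally on $X$. The noise may depend on $X$, and its coordinates may be dependent. In our upper bounds, the constants in $\lesssim$ depend only on $\sigma$.

Let $\eta=\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)$ be the anisotropy of the noise. It is unrestricted and unknown to the algorithm. Define
$$\rho_k(\nu)=\min\{\nu^{q/2-1},\ \sqrt k\,\nu^{q/4-1}\},$$
$$N_{\rm eff}=\min\{\sqrt{mN},\ N^{2/(4-q)}\},\qquad k_{\rm eff}=\min\{m,\ n^{q/(q+4)}+n\eta\},$$
and
$$\psi(n,N)=n^{-1/2}+\rho_m(n+N_{\rm eff})+\rho_{k_{\rm eff}}(n). \tag{2}$$
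To track logarithms, put $\bar n=n/\ell$ and $\bar N=N/\ell^3$. Define $\bar N_{\rm eff}$ and $\bar k_{\rm eff}$ by substituting $(\bar n,\bar N)$ for $(n,N)$.

**Theorem 1 (Generalization bound).** *Under Assumption 1, with probability at least $1-6/n$,*
$$\|\widehat f-f^*\|^2\lesssim\underbrace{\mathcal A}_{\text{approximation}}+\underbrace{\sqrt{L\ell/n}}_{\text{hidden layers}}+\underbrace{\rho_m(\bar n+\bar N_{\rm eff})}_{\text{output directions}}+\underbrace{\rho_{\bar k_{\rm eff}}(\bar n)}_{\text{matching}} .$$
*In particular, the right side is at most $\mathcal A+\sqrt L\,\ell^3\psi(n,N)$.*

The second term is the cost of learning the hidden units. The third is the cost of finding the directions in $\mathbb R^m$ along which they act, and for this task the unpaired responses count as $N_{\rm eff}$ pairs. The last term is the cost of assigning directions to hidden units. Only pairs reduce it, but it involves $k_{\rm eff}$ dimensions instead of $m$. The branch $\nu^{q/2-1}$ of $\rho$ is the familiar rate over $\ell_q$ balls (Raskutti, Wainwright and Yu, 2011).

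Next, we show that all three statistical terms are necessary.

**Theorem 2 (Optimality).** *Let the activations be ReLU, let $d$ and all hidden widths be at least $n$, and let $\sigma$ exceed a universal constant. For every $L\ge1$ and $C_0\ge1$ there are $c,n_0>0$ with the following property. For all $n\ge n_0$, $m\ge1$, $N\ge0$, $\eta\ge0$ and every estimator $\widetilde f$, there is a distribution satisfying Assumption 1, with anisotropy at most $\eta$, under which*
$$\|\widetilde f-f^*\|^2\ge C_0\,\mathcal A+c\,(\log n)^{-2L-6}\,\psi(n,N)$$
*with probability at least $1/4$. If $q\le2\sqrt3-2$ or $q=2$, one can take $f^*\in\mathcal F$.*

At fixed depth, $\psi$ is therefore the optimal remainder in a bound of the form (1), up to logarithms, whatever constant multiplies the approximation error. For $q\le2\sqrt3-2$ and $q=2$, it is also the minimax rate over $\mathcal F$.

We now compare with ISL and with learning from pairs alone.

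**Theorem 3 (Performance guarantee).**

(a) *(Safety). Suppose Assumption 1 holds and $n\ge2$. Compute $\widehat f$ and $\widehat f_{\rm ISL}$ from half of the pairs and all unpaired responses. Let $\check f$ be the one with smaller squared loss on the other half. With probability at least $1-5/n$,*
$$\|\check f-f^*\|^2\lesssim\min\{\|\widehat f-f^*\|^2,\ \|\widehat f_{\rm ISL}-f^*\|^2\}+(\log n)/n .$$

(b) *(Enhancement). Fix $q$, let $n\to\infty$ with $m\le n$, and put $m_0=\min\{m,n^{q/2}\}$. Then $\psi(n,N)/\psi(n,0)\to0$ if and only if*
$$N\gg n^2/m_0\qquad\text{and}\qquad m_0\gg n^{1-q/2}+n^{q/(q+4)}+n\eta .$$

(c) *(Saturation). If $\eta=0$ and $m\ge n^{q/(q+4)}$, then*
$$\lim_{N\to\infty}\psi(n,N)=n^{-1/2}+n^{\frac{q(q+6)}{4(q+4)}-1}.$$
*This is of order $n^{-1/2}$ if and only if $q\le2\sqrt3-2$.*

For $m=n$ and isotropic noise, formula (2) gives the following rates, up to logarithms.

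| $q$ | Pairs alone | With enough unpaired responses | $N$ required |
|---|---|---|---|
| $1$ | $n^{-1/2}$ | $n^{-1/2}$ | $0$ |
| $4/3$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^2$ |
| $2$ | $1$ | $n^{-1/3}$ | $n^{7/3}$ |

The gains in the last two rows are over every supervised method. In contrast, when $\eta$ is of constant order, no number of unpaired responses improves the worst-case exponent.

Finally, we return to (1). At $q=1$, Theorem 1 gives $\mathcal A+\sqrt{L\ell/n}$. This has a smaller approximation term and fewer logarithms than (1), but no last-layer norm factor. Theorem 3(a) retains any advantage ISL has on a particular distribution. For $q>1$, the bound (1) needs correction.

**Proposition 1.** *Let $q\in(1,2]$. No estimator satisfies (1), under the assumptions stated with it, with a dimension-free constant and with probability tending to one uniformly over distributions. This remains so when $f^*$ is a single ReLU network and the noise is independent and standard Gaussian.*

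## 4 Discussions

Up to logarithms, the worst-case benefit of unpaired responses is captured by their second moments. Algorithm 1 uses nothing else, and the lower bounds for the terms $n^{-1/2}$ and $\rho_{k_{\rm eff}}(n)$ hold even if the law of $Y$ is known.

Two questions remain. For $2\sqrt3-2<q<2$, our lower bound on the isotropic floor uses regression functions slightly outside $\mathcal F$. It settles the generalization bound, but a faster rate may be possible when $f^*\in\mathcal F$ exactly. It is also open how much of the gain an efficient algorithm can achieve.

## Appendix

### S1 Supporting lemmas

Throughout S1 and S2.1 we assume Assumption 1, and that $\bar n/L$ exceeds a large constant depending on $\sigma$. Otherwise Theorem 1 is trivial, because $\widehat f$ and $f^*$ are bounded.

**Lemma 1 (Hidden units).** *The set $\mathcal F_0$ exists, and members of $\mathcal F$ have Euclidean norm at most 2 on the unit $\ell_{q'}$ ball. There is a finite class $\mathcal G$ of real functions, bounded by 1 on that ball, such that each $f\in\mathcal F_0$ has a representation*
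$$f=\sum_{a\le2p}u_ag_a,\qquad u_a\in\mathbb R^m,\quad g_a\in\mathcal G,\quad\sum_a\|u_a\|_q^{q/2}\le2. \tag{3}$$
*For any $x_1,\dots,x_n$ in the ball and independent standard normal $\xi_i$,*
$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_i\xi_ig(x_i)\Big|\lesssim\sqrt{nL\ell}. \tag{4}$$

*Proof.* Hölder's inequality gives $\|\theta h\|_q\le\|\theta\|_q\|h\|_{q'}$, and $\|h\|_{q'}\le\|h\|_2\le\|h\|_q$. So each layer has output of $\ell_q$ norm at most 1, and
$$\|f_\Theta(x)-f_{\Theta'}(x)\|_2\le\sum_l\|\theta_l-\theta'_l\|_q .$$
Shrinking each hidden row until its norm is a multiple of $1/(np)$ changes a network by at most $1/n$. Compactness then gives $\mathcal F_0$.

Let $r_{l,a}$ be the norm of row $a$ of $\theta_{l-1}$. Write the output of the corresponding unit as $r_{l,a}g_{l,a}$, with $g_{l,a}=0$ for a zero row. Let $\mathcal G_l$ consist of 0 and all $g_{l,a}$ occurring in $\mathcal F_0$, and let $\mathcal G_0=\{\langle w,\cdot\rangle:\|w\|_q\le1\}$.

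We have $\sum_a|w_a|r_{l,a}\le1$ whenever $\|w\|_q\le1$. Hence each member of $\mathcal G_l$ has the form $\phi_l(rz)/r$, where $z$ is in the absolutely convex hull of $\mathcal G_{l-1}$ and $r$ takes one of $np$ positive values. In particular it is bounded by 1. Take $\mathcal G=\mathcal G_L$, and let $u_a$ be $r_{L,a}$ times column $a$ of $\theta_L$. By Cauchy–Schwarz, $\sum_a\|u_a\|_q^{q/2}\le1$ for a single network. This proves (3).

For (4) we use the exponential peeling of Golowich, Rakhlin and Shamir (2018), with a union over finitely many activations as in Nakhleh and Nowak (2026). Let $Z_l=\sup_{g\in\mathcal G_l}|\sum_i\xi_ig(x_i)|$. Sum over $r$ and the sign, and apply the contraction inequality (Ledoux and Talagrand, 1991, (4.20)) conditionally on the $|\xi_i|$. This gives, for $\lambda>0$,
$$\mathbb E\exp(\lambda Z_l)\le2np\,\mathbb E\exp(\lambda Z_{l-1}).$$
The variable $Z_0=\|\sum_i\xi_ix_i\|_{q'}$ is $\sqrt n$-Lipschitz in $\xi$. Gaussian concentration therefore gives $\mathbb EZ_L\le\mathbb EZ_0+\lambda n/2+L\ell/\lambda$.

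With $r_0=\min\{q',2+\log d\}$, we have $\|\cdot\|_{q'}\le\|\cdot\|_{r_0}\le3\|\cdot\|_{q'}$ on $\mathbb R^d$. So $\mathbb EZ_0\le(r_0\sum_i\|x_i\|_{r_0}^2)^{1/2}\lesssim\sqrt{n\ell}$. Optimizing $\lambda$ proves (4). ∎

The next lemma splits a network into a part with few nonzero coefficients and a part with few hidden units. For an integer $0\le K\le n$, put $a_K=\bar n^{q/2-1}/(K\vee1)$. Put $\delta=(np)^{-2}$.

**Lemma 2 (Compression).** *For each $f\in\mathcal F_0$ there are $U\in(\delta\mathbb Z)^{m\times2p}$, $V\in(\delta\mathbb Z)^{m\times3K}$, $g\in\mathcal G^{2p}$ and $h\in\mathcal G^{3K}$ such that*
$$\|U\|_0\le4\bar n\,a_K,\qquad\|f-Ug-Vh\|_n^2\lesssim a_K+n^{-2}.$$
*In each of $U$ and $V$, the Euclidean norms of the columns sum to at most 20. Given $K\ge1$ and $\nu\ge\bar n$, we can also require that the columns of $V$ satisfy $\sum_a\|V_a\|_0^{1/2}\le5\nu^{q/4}$, at the cost of adding $\rho_m(\nu)$ to the error bound.*

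*Proof.* We first describe a splitting operation based on Maurey's sampling argument (Pisier, 1981). Given $\sum_au_ag_a$, put $w_a=\|u_a\|_q^{q/2}$, and call $w=\sum_aw_a$ its weight. For $t\in(0,1]$, let $u_a^+$ retain the entries of $u_a$ larger than $t$ in magnitude, and let $u_a^-=u_a-u_a^+$. Then
$$\|u_a^+\|_0\le w_a^2t^{-q},\qquad\|u_a^-\|_2\le w_at^{1-q/2}. \tag{5}$$
Draw $J$ independent indices $b_j$ with probabilities $w_a/w$, and put $z_j=wu^-_{b_j}/(Jw_{b_j})$. For $J\ge1$, the sum $\sum_jz_jg_{b_j}$ is unbiased for $\sum_au_a^-g_a$. Bounding its variance shows that some realization satisfies
$$\Big\|\sum_au_a^-g_a-\sum_{j\le J}z_jg_{b_j}\Big\|_n^2\le\frac{w^2t^{2-q}}{J\vee1}. \tag{6}$$
For $J=0$, (6) follows from the triangle inequality. Moreover, $\sum_j\|z_j\|_2\le w$ and $\|z_j\|_q\le w\max_aw_a^{2/q-1}/J$.

Order (3) by decreasing $w_a$, so that $w_a\le2/a$. Split the terms $a>K$ with $t=\bar n^{-1/2}$ and $J=K$. Their parts $u_a^+$ form $U$. By (5), $\|U\|_0\le4t^{-q}/(K\vee1)=4\bar na_K$, and the error in (6) is at most $4a_K$.

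For $K\ge1$, the remaining terms are the first $K$ terms and the $K$ sampled terms. Since $\|z_j\|_q\le(2/K)^{2/q}$, their total weight is at most 4, so their Euclidean norms sum to at most $4^{2/q}\le16$. Padded with zero columns, they form $V$.

For the additional requirement, split these $2K$ terms again, with $t=\nu^{-1/2}$ and $J=\min\{K,\lfloor\nu^{q/4}/\sqrt m\rfloor\}$. Let $V$ now consist of the $2K$ thresholded columns and the $J$ sampled columns. Its column norms sum to at most 20, and by (5),
$$\sum_a\|V_a\|_0^{1/2}\le4\nu^{q/4}+J\sqrt m\le5\nu^{q/4}.$$
The new squared error is at most $16\nu^{q/2-1}/(J\vee1)$. This is at most $16a_K$ if $J=K$, and at most $32\rho_m(\nu)$ otherwise.

Finally, round all entries toward zero to $\delta\mathbb Z$. This changes the function by at most $\delta\sqrt m(2p+3n)\le5/n$. ∎

**Lemma 3 (Unpaired moments).** *Let $N\ge1$ and fix $s\ge1$. With probability at least $1-2/n$,*
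$$\max_{W\in\mathcal W(s)}|\operatorname{tr}\{P_W(\widehat S-S)\}|\lesssim s/\sqrt{\bar N}+s^2/\bar N .$$

*Proof.* Multiplying $Y$ by an independent random sign leaves $YY^T$ unchanged. So we may assume that $Y$ is centered and $\mathbb E\exp\langle u,Y\rangle\le\exp(\sigma^2\|u\|_2^2)$. We may also assume that $Y$ has finite support. Indeed, its conditional expectations along increasing finite $\sigma$-fields generating $\sigma(Y)$ satisfy the same conditions and converge almost surely and in $L_2$. The asserted inequality passes to this limit.

We use two results on Gaussian comparison.

- By van Handel (2025, Theorem 1.1), there is $\sigma_1\lesssim\sigma$ such that, for $G\sim N(0,\sigma_1^2I)$, we have $\mathbb EF(Y)\le\mathbb EF(G/2)$ for every convex $F$.
- By Hua, Song and Tudose (2026, Proposition 3.3), a finitely supported $Y$ with this property can be coupled with $G$ so that $\mathbb E(G\mid Y)=Y$, and so that each conditional law of $G$ has a log-concave density with respect to $N(0,\sigma_1^2I)$.

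The Brascamp–Lieb variance inequality then gives $T:=\operatorname{Cov}(G\mid Y)\preceq\sigma_1^2I$. Also $YY^T=Q-T$, where $Q=\mathbb E(GG^T\mid Y)$.

By the matrix Hoeffding inequality (Tropp, 2012), the sample mean of $T$ is within $C\sqrt{\ell/N}$ of $\mathbb ET$ in operator norm, with probability at least $1-1/n$. Since $\dim W\le s$, this part contributes at most $Cs\sqrt{\ell/N}$.

Let $\bar Q$ be the sample mean of $Q$, and let $P$ be a fixed projection of rank $r$. By Jensen's inequality, the moment generating function of $N\operatorname{tr}\{P(\bar Q-\mathbb EQ)\}$ is at most that of $\sigma_1^2(\chi^2_{Nr}-Nr)$. So, with probability at least $1-2\exp(-y)$,
$$|\operatorname{tr}\{P(\bar Q-\mathbb EQ)\}|\lesssim\sqrt{ry/N}+y/N. \tag{7}$$

For $W\in\mathcal W(s)$, extract a basis $(v_a)$ from its spanning set and order it by decreasing support size. Then $\|v_a\|_0^{1/2}\le s/a$, and so
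$$\sum_{a\ge2^j}\|v_a\|_0\le s^2/2^j .$$
Put $W_j=\operatorname{span}\{v_a:a\ge2^j\}$. Then $P_W=\sum_j(P_{W_j}-P_{W_{j+1}})$, where the sum is over the $O(\ell)$ integers $j\ge0$ with $2^j\le s\wedge m$.

The $j$th summand is a projection of rank at most $2^j$. It is determined by at most $s^2/2^j$ nonzero integer entries and their positions, so it takes at most $\exp(C\ell s^2/2^j)$ values. Apply (7) with $y=C'\ell s^2/2^j$ and take a union bound. With probability at least $1-1/n$, each summand contributes at most a constant times $s\sqrt{\ell/N}+s^2\ell/N$. Summing over $j$ proves the lemma. ∎

The following lemma is the main step. Diameters refer to $\|\cdot\|_n$, and we write $R_k=\sqrt{L/\bar n}+\rho_k(\bar n)$.

**Lemma 4 (Entropy after screening).**

(a) *The class $\mathcal F_0$ has a partition into at most $\exp(CnR_m)$ sets of squared diameter $\lesssim R_m$.*

(b) *Let $\nu\ge\bar n$, $\beta_0\ge0$ and $\bar n^{q/(q+4)}\le k\le\min\{m,\bar n^{q/2}\}$. Let $M\succeq0$ have ordered eigenvalues $\lambda_j\lesssim j^{-4/q}$. Suppose that every $f$ in a set $\mathcal C\subset\mathcal F_0$ satisfies*
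$$\|P_Wf\|_n^2\lesssim\operatorname{tr}(P_WM)+(k/\bar n)\dim W+\beta_0\quad\text{for all }W\in\mathcal W(20\nu^{q/4}). \tag{8}$$
*Then $\mathcal C$ has a partition into at most $\exp(CnR_k)$ sets of squared diameter $\lesssim R_k+\rho_m(\nu)+\beta_0$.*

*Proof.* We prove (b) first. Take $K=\lceil\bar n^{q/4}/\sqrt k\rceil$ and $J=\lceil k\rceil$. Then
$$a_K\le\rho_k(\bar n),\qquad Kk/\bar n\le2\rho_k(\bar n),\qquad J^{-4/q}\le k/\bar n. \tag{9}$$
Let the columns of $B_0$ be the leading $J$ orthonormal eigenvectors of $M$. Round its entries toward zero to $\delta\mathbb Z$ to obtain $B$, so that $\|B-B_0\|_{\rm op}\le1/n$.

For each $f\in\mathcal C$, fix a representation $(U,V,g,h)$ from Lemma 2 that meets the additional requirement. Give $f$ the label $(U,B^TV)$. The matrix $U$ has at most $4\bar na_K$ nonzero entries, and $B^TV$ has $3JK$ bounded entries in $\delta^2\mathbb Z$. By (9), the logarithm of the number of labels is therefore at most
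$$C\ell(\bar na_K+JK)\lesssim n\rho_k(\bar n).$$

For each label that occurs, choose one function carrying it, and call its second matrix $V^\circ$. Evaluate the functions
$$\{Ug+V^\circ h:\ g\in\mathcal G^{2p},\ h\in\mathcal G^{3K}\}$$
at $X_1,\dots,X_n$. By (4) and the bound on column norms, the resulting subset of $\mathbb R^{mn}$ has Gaussian width $\lesssim\sqrt{nL\ell}$. By Sudakov's inequality, it has a partition into at most $\exp(Cn\sqrt{L/\bar n})$ pieces of squared diameter at most $\sqrt{L/\bar n}$. Subdivide the functions with this label according to the piece containing $Ug+V^\circ h$. The total number of cells is as claimed.

Let $f_1,f_2$ lie in one cell, with representations $(U,V_i,g_i,h_i)$. Up to the error in Lemma 2,
$$f_i=(Ug_i+V^\circ h_i)+(V_i-V^\circ)h_i .$$
Let $W$ be spanned by the columns of $V_1-V^\circ$ and $V_2-V^\circ$. The projection $I-P_W$ annihilates the last term, so
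$$\|(I-P_W)(f_1-f_2)\|_n^2\lesssim R_k+\rho_m(\nu).$$

It remains to bound the component in $W$. The spanning columns, divided by $\delta$, are integer vectors with entries at most $H$ in magnitude. By subadditivity of $\|\cdot\|_0^{1/2}$, we have $W\in\mathcal W(20\nu^{q/4})$. Also $\dim W\le6K$. Since the labels agree, $B^Tw=0$ for all $w\in W$. Each unit vector $w\in W$ therefore satisfies
$$w^TMw\le\lambda_1\|(B_0-B)^Tw\|_2^2+\lambda_{J+1}\lesssim k/\bar n,$$
with the convention $\lambda_{m+1}=0$. By (8) and (9), $\|P_Wf_i\|_n^2\lesssim\rho_k(\bar n)+\beta_0$ for $i=1,2$. This proves (b).

For (a) with $m\le\bar n^{q/2}$, repeat the construction with $k=m$ and $B=I_m$, using Lemma 2 without the additional requirement. The first two inequalities in (9) still hold. Now $V_1=V_2=V^\circ$, so $W=\{0\}$ and (8) is not needed. If $m>\bar n^{q/2}$, take $K=0$. Then $V$ is absent and $a_0=\rho_m(\bar n)$, and the same count applies. ∎

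### S2 Proofs of the main results

#### S2.1 Proof of Theorem 1

Write $\nu=\bar N_{\rm eff}$ and $k=\bar k_{\rm eff}$, and let $R$ be the right side of the asserted bound. Let $f_0$ minimize $\|f-f^*\|$ over $\mathcal F_0$. Then $A_0:=\|f_0-f^*\|^2\le2\mathcal A+18/n^2$.

*Step 1: a small net close to $f_0$.* We show that, with probability at least $1-3/n$, some $\alpha\in\mathcal I$ satisfies
$$f_0\in\mathcal C_\alpha,\qquad\varepsilon\lesssim R,\qquad\log|\mathcal N_\alpha|\lesssim nR. \tag{10}$$
The values of $\tau,\beta,\varepsilon$ chosen below are bounded by constants, so they lie within the range of the grid.

Suppose $\nu\le\bar n$ or $k\ge\min\{m,\bar n^{q/2}\}$. Then $R_m\lesssim R$. Take $s=\tau=\beta=0$, so that $\mathcal C_\alpha=\mathcal F_0$. Let $\varepsilon$ be the squared diameter bound in Lemma 4(a), rounded up. Each cell contains at most one point of $\mathcal N_\alpha$, which proves (10).

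Otherwise $\nu>\bar n$ and $k=\bar n^{q/(q+4)}+\bar n\eta$ lies in the range of Lemma 4(b). Take $s=\min\{m^2,\lceil20\nu^{q/4}\rceil\}$. The inequalities $\nu\le\sqrt{m\bar N}$ and $\nu\le\bar N^{2/(4-q)}$ give
$$\nu^{q/4}/\sqrt{\bar N}\le\rho_m(\nu)\le1.$$
So, with probability at least $1-2/n$, the maximum in Lemma 3 is at most $\Delta:=C\rho_m(\nu)$.

Put $M=\mathbb Ef_0(X)f_0(X)^T$. Then $M=FF^*$ for the operator $F=\sum_au_a\otimes g_a:L_2(P_X)\to\mathbb R^m$ given by (3). Removing the $j$ terms of largest weight leaves nuclear norm at most $2(2/j)^{2/q-1}$. Hence the $(2j)$th singular value of $F$ is at most $(2/j)^{2/q}$. Together with $\lambda_1(M)\le4$, this gives $\lambda_j(M)\lesssim j^{-4/q}$.

Let $\kappa=C/\bar n$. The vectors $(M+\kappa I)^{-1/2}f_0(X_i)$ have squared norm at most $4/\kappa$ and second moment matrix at most $I$. The matrix Chernoff inequality (Tropp, 2012) shows that
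$$n^{-1}\sum_{i\le n}f_0(X_i)f_0(X_i)^T\preceq2(M+\kappa I),$$
except with probability $m\exp(-cn\kappa)\le1/n$. On these events, for $W\in\mathcal W(s)$,
$$\begin{aligned}\|P_Wf_0\|_n^2&\le4\|P_Wf^*\|^2+4A_0+2\kappa\dim W\\&\le4\operatorname{tr}(P_W\widehat S)-\{4\lambda_{\min}(\Sigma)-2\kappa\}\dim W+4A_0+4\Delta.\end{aligned}$$
Round $4\lambda_{\min}(\Sigma)-2\kappa$ down to obtain $\tau$, and round $4A_0+4\Delta$ up to obtain $\beta$. Then $f_0\in\mathcal C_\alpha$.

In the other direction,
$$\operatorname{tr}(P_W\widehat S)\le2\operatorname{tr}(P_WM)+2A_0+\lambda_{\max}(\Sigma)\dim W+\Delta.$$
So every $f\in\mathcal C_\alpha$ satisfies
$$\|P_Wf\|_n^2\le8\operatorname{tr}(P_WM)+(4\eta+2\kappa+1/n)\dim W+12A_0+8\Delta+1/n .$$
This is (8) with $\beta_0=A_0+\Delta+1/n$. Since $\rho_m(\nu)\le2\rho_m(\bar n+\nu)$, choosing $\varepsilon$ from Lemma 4(b) proves (10).

*Step 2: selection.* Condition on $X_1,\dots,X_n$ and the unpaired responses. This fixes all the nets. For a fixed $f$, Chernoff's bound gives
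$$\Big|2\sum_{i\le n}\langle e_i,(f-f^*)(X_i)\rangle\Big|\le\frac n2\|f-f^*\|_n^2+4\sigma^2y$$
with probability at least $1-2\exp(-y)$. Use $y=\log|\mathcal N_\alpha|+\log(2n|\mathcal I|)$ for $f\in\mathcal N_\alpha$, and take a union bound. By the definition of $\widehat f$, with probability at least $1-1/n$, every $\alpha$ and $f\in\mathcal N_\alpha$ satisfy
$$\|\widehat f-f^*\|_n^2\le3\|f-f^*\|_n^2+\frac{16\sigma^2}{n}\{\log|\mathcal N_\alpha|+\log(2n|\mathcal I|)\}. \tag{11}$$

Take $\alpha$ from (10). By maximality, some $f\in\mathcal N_\alpha$ has $\|f-f_0\|_n^2\le\varepsilon$. Bernstein's inequality gives $\|f_0-f^*\|_n^2\le2A_0+C\ell/n$ with probability at least $1-1/n$. Since $\log|\mathcal I|\lesssim\ell$, we conclude that $\|\widehat f-f_0\|_n^2\lesssim R$.

*Step 3: the population norm.* By (3), $\widehat f-f_0=\sum_au_ag_a$ with $\sum_a\|u_a\|_2\le8$. Expanding the square gives
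$$\big|\|\widehat f-f_0\|^2-\|\widehat f-f_0\|_n^2\big|\le64\max_{g,g'\in\mathcal G}\Big|\frac1n\sum_{i\le n}(gg')(X_i)-\mathbb E(gg')(X)\Big|.$$
Write $4gg'=(g+g')^2-(g-g')^2$. Symmetrization, contraction and (4) bound the expected maximum by $C\sqrt{L\ell/n}$. By the bounded differences inequality, a bound of the same order holds with probability at least $1-1/n$. Hence $\|\widehat f-f^*\|^2\le2\|\widehat f-f_0\|^2+2A_0\lesssim R$.

The last assertion of the theorem follows from $\rho_k(\nu/t)\le t\rho_k(\nu)$ for $t\ge1$. ∎

#### S2.2 Proof of Theorem 2

We use two standard facts.

*Packing.* For all $k,K\ge1$ there is a set $\mathcal O$ of at least two $k\times K$ sign matrices with
$$\log|\mathcal O|\ge ckK,\qquad\|\Omega\|_{\rm op}^2\le C_1(k\vee K),\qquad\|\Omega-\Omega'\|_F^2\ge kK\quad(\Omega\ne\Omega').$$
Indeed, at least half of all sign matrices obey the norm bound, and a Hamming ball of radius $kK/4$ contains a fraction at most $\exp(-kK/8)$ of all sign matrices. Choose greedily, or use $\{\Omega,-\Omega\}$ when $kK$ is bounded.

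*Testing.* Suppose the regression functions indexed by $\mathcal O$ have pairwise squared distances at least $D_0$. Suppose also that each law of the full data has Kullback–Leibler divergence at most $0.1\log|\mathcal O|$ from a common law. Then, under one of these laws, any given estimator has squared error at least $D_0/4$ with probability at least $1/4$. This follows from Fano's inequality, or from Pinsker's inequality when $|\mathcal O|=2$.

We also need two constructions. Put $b=\lceil\log_2n\rceil+1$ and $\zeta=1/(8b^{L+3})$.

**Lemma 5.** *For large $n$, there are a design with $\|X\|_1\le1$ and $\lfloor2\sqrt n\rfloor$ orthonormal sign-valued functions $\chi_a(X)$ whose joint law is symmetric under negation, with the following property. If $\sum_a\|u_a\|_q^{q/2}\le1$, then $\zeta\sum_au_a\chi_a$ is a network with parameter in $\mathcal M_q$.*

*Proof.* Let $Z$ be uniform on $\{0,1\}^{b-1}$, and let $X=(1,Z,0,\dots,0)/b$. Let the $\chi_a$ be the parities of distinct sets of bits of odd size. They are orthonormal, and flipping all bits negates all of them. For integers $0\le y\le b-1$,
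$$(-1)^y=1-2y_++4\sum_{i=1}^{b-2}(-1)^{i+1}(y-i)_+ .$$
Hence $\chi_a=2b^2\sum_{i=1}^bc_i\langle w_{ai},X\rangle_+$, with $|c_i|\le4$ and $\|w_{ai}\|_1\le1$.

Let the first $L-1$ matrices be $I_b/b$. Give $\theta_{L-1}$ the rows $\|u_a\|_q^{1/2}w_{ai}/b$, and give $\theta_L$ the columns $c_iu_a/(4b\|u_a\|_q^{1/2})$, omitting zero $u_a$. Each matrix has $\ell_q$ norm at most $b^{1/q-1}\le1$. At most $2b\sqrt n\le n$ units per layer are used, and we pad with zeros. The output is $\zeta\sum_au_a\chi_a$. ∎

The next lemma hides a regression function behind a fixed Gaussian marginal. It uses an odd perturbation of the density, in the spirit of Azzalini (1985).

**Lemma 6.** *Fix the law of $X$ and a matrix $I\preceq\Gamma\preceq2I$. To each $f$ such that $f(X)$ is symmetric and $\|f(X)\|_2\le1/4$, one can assign a law $\mathbb P_f$ of $(X,Y)$ under which*
$$\mathbb E(Y\mid X)=f(X),\qquad Y\sim N(0,\Gamma),\qquad\Sigma=\Gamma-\mathbb Ef(X)f(X)^T.$$
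*The noise condition of Assumption 1 holds with a universal $\sigma$, and ${\rm KL}(\mathbb P_f\,\|\,\mathbb P_{f'})\le C\|f-f'\|^2$.*

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R^m$. For $\|v\|_2\le1/4$, put
$$T_v(y)=\tfrac14\exp(8\|v\|_2^2)\sin(4\langle v,y\rangle).$$
Then $|T_v|\le1/2$, so $\varphi(1+T_v)$ is a density. Its mean is $v$, because $\int y\sin\langle u,y\rangle\varphi(y)\,dy=u\exp(-\|u\|_2^2/2)$.

Given $X$, draw $\Gamma^{-1/2}Y$ from this density with $v=\Gamma^{-1/2}f(X)$. Since $T_{-v}=-T_v$, symmetry of $f(X)$ gives the Gaussian marginal, and hence the formula for $\Sigma$. The conditional density is at most $3\varphi/2$, which gives sub-Gaussian tails. Finally, the conditional $\chi^2$ divergence is at most $2\int(T_v-T_{v'})^2\varphi\le C\|v-v'\|_2^2$. ∎

Put $\kappa_1=\min\{m,n^{q/(q+4)}\}$ and $\kappa_2=\min\{m,n\eta\}$. Up to a constant, $\psi(n,N)$ is the largest of
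$$n^{-1/2},\qquad\rho_{\kappa_1}(n),\qquad\rho_{\kappa_2}(n),\qquad\rho_m(n+N_{\rm eff}).$$
We treat these in turn. Below, $c_0>0$ is a sufficiently small constant depending on $C_0$.

*Case 1: the term $n^{-1/2}$.* Let $D=\lceil\sqrt n\rceil$, let $Z$ be uniform on $\{-1,1\}^D$, and let $X=D^{-1/q'}Z$, padded with zeros. For $\omega$ in a packing of $D\times1$ sign matrices, let $f_\omega$ have first coordinate $c_0(\langle\omega,Z\rangle/D)_+$ and all other coordinates zero. This is a network with one active unit per layer and first row $D^{-1/q}\omega$. Add independent $N(0,I)$ noise.

The law of $Y$ does not depend on $\omega$. Taking odd parts gives $\|f_\omega-f_{\omega'}\|^2\ge c_0^2/(4D)$. As the common law, use $f=0$ for the pairs and the shared marginal for the unpaired responses. The divergence is at most $nc_0^2/(2D)\le c_0^2D/2$, so the testing bound applies.

*A family for the other cases.* Given $\kappa\in[1,m]$ and $\nu\ge n$, put
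$$k=\lfloor\min\{\kappa,\nu^{q/2}\}\rfloor,\qquad K=\lfloor\nu^{q/4}/\sqrt k\rfloor,\qquad A_\Omega=c_0\zeta\nu^{-1/2}\Omega\quad(\Omega\in\mathcal O).$$
Identify $\mathbb R^k$ with the first $k$ output coordinates, and let $\chi=(\chi_1,\dots,\chi_K)^T$. We will always have $K\le\sqrt{2n}$. Since $K\sqrt k\,\nu^{-q/4}\le1$, Lemma 5 shows that $A_\Omega\chi$ is a single network bounded by $c_0$. Furthermore,
$$\|A_\Omega-A_{\Omega'}\|_F^2\ge D_0:=\|A_\Omega\|_F^2=c_0^2\zeta^2kK/\nu\ge c_0^2\zeta^2\rho_\kappa(\nu)/3 .$$
So it suffices in each case to bound the divergence by $Cc_0^2kK$.

*Case 2: the term $\rho_{\kappa_1}(n)$.* Take $\kappa=\kappa_1$ and $\nu=n$, so that $k,K\le\sqrt n$. Put $\mu=\zeta^2(k\vee K)/n$ and $\chi'=(\chi_{K+1},\dots,\chi_{K+k})^T$. Since $\|A_\Omega\|_{\rm op}^2\le C_1c_0^2\mu\le\mu$, we can define
$$f_\Omega=A_\Omega\chi+(\mu I_k-A_\Omega A_\Omega^T)^{1/2}\chi',\qquad f^\circ=\sqrt\mu\,\chi'.$$
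All these functions are symmetric in law and have second moment matrix $\mu I_k$. Their squared Euclidean norms are at most $\mu(k+K)\le2\zeta^2$. Apply Lemma 6 with $\Gamma=I+\operatorname{diag}(\mu I_k,0)$. Then $\Sigma=I$, and the law of $Y$ is the same for all of them.

We claim that $k^{4/q}(k\vee K)\le n$. If $K\le k$, this follows from $k\le n^{q/(q+4)}$. If $k\le K$, then $k^{4/q}K\le(kK^2)^{2/q}\le n$. By Lemma 5, the claim implies that $f^\circ$ is a network, so $A_\Omega\chi+f^\circ\in\mathcal F$. Using $(\sqrt\mu-\sqrt{\mu-a})^2\le a^2/\mu$ on each eigenvalue $a$ of $A_\Omega A_\Omega^T$, we obtain
$$\mathcal A\le\|f_\Omega-A_\Omega\chi-f^\circ\|^2\le\|A_\Omega A_\Omega^T\|_F^2/\mu\le C_1c_0^2D_0\le D_0/(8C_0).$$

It follows that $\|f_\Omega-f^\circ\|^2\le2D_0$. The divergence from the data law under $\mathbb P_{f^\circ}$ is thus at most $CnD_0\le Cc_0^2kK$. The $f_\Omega$ have pairwise squared distances at least $D_0$, so the testing bound gives squared error at least $D_0/4\ge C_0\mathcal A+D_0/8$.

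*Case 3: the term $\rho_{\kappa_2}(n)$.* We may assume $\kappa_2>\kappa_1$, which forces $\kappa_2\ge n^{q/6}$. Take $\kappa=\kappa_2$ and $\nu=n$, so that $K\le3k$. Apply Lemma 6 to $f_\Omega=A_\Omega\chi$ with $\Gamma=I$. The anisotropy is at most $\|A_\Omega\|_{\rm op}^2\le3C_1c_0^2k/n\le\eta$. The divergence from the data law under $\mathbb P_0$ is at most $CnD_0\le Cc_0^2kK$.

*Case 4: the term $\rho_m(\nu)$, with $\nu=n+N_{\rm eff}$.* Suppose first that $m<\nu^{q/6}$. If $m\le n^{q/6}$, then $\kappa_1=m$ and $\rho_m(\nu)\le\rho_{\kappa_1}(n)$. If $m>n^{q/6}$, then
$$\rho_m(\nu)\le m^{2-6/q}\le n^{q/3-1}\le\rho_{\kappa_1}(n).$$
Either way, Case 2 covers this term.

We may therefore assume $m\ge\nu^{q/6}$ and, by Case 1, $\rho_m(\nu)\ge n^{-1/2}$. Take $\kappa=m$. Then $K\le k$, and $K\le\sqrt2/\rho_m(\nu)\le\sqrt{2n}$. Let $Y=A_\Omega\chi(X)+e$ with independent $N(0,I)$ noise.

Let $X'$ be an independent copy of $X$, and put $\xi=\langle A_\Omega\chi(X),A_\Omega\chi(X')\rangle$. Then $|\xi|\le1$ and $\mathbb E\xi=0$. The $\chi^2$ divergence of the law of $Y$ from $N(0,I)$ equals
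$$\mathbb E\exp(\xi)-1\le\mathbb E\xi^2=\|A_\Omega A_\Omega^T\|_F^2 .$$
The divergence of the full data from the law with $f=0$ is thus at most
$$nD_0/2+N\|A_\Omega A_\Omega^T\|_F^2\le Cc_0^2kK\,(n/\nu+Nk/\nu^2).$$
If $N_{\rm eff}=\sqrt{mN}$, then $Nk\le Nm\le\nu^2$. Otherwise $N\le\nu^{2-q/2}$ and $k\le\nu^{q/2}$, so again $Nk\le\nu^2$. The testing bound applies.

Since $\zeta^2\asymp(\log n)^{-2L-6}$, the lower bound follows. Only Case 2 can use functions outside $\mathcal F$. When $q\le2\sqrt3-2$ it is not needed, because $\rho_{\kappa_1}(n)\le n^{-1/2}$. When $q=2$, the columns of $(\mu I_k-A_\Omega A_\Omega^T)^{1/2}$ have norm at most $\sqrt\mu$, so Lemma 5 gives $f_\Omega\in\mathcal F$. ∎

#### S2.3 Proof of Theorem 3

For (a), condition on the data used to build the two estimators. Both lie in $\mathcal F$ and are bounded by 2. Apply the argument for (11) on the second half of the pairs, with two singleton candidate sets. By Bernstein's inequality, the empirical and population squared errors of each candidate agree within a factor 2 and an additive $C(\log n)/n$. Combining these bounds proves (a).

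For (b), note that $\psi(n,0)\asymp n^{-1/2}+\rho_m(n)$ and $\rho_m(n)=\sqrt{m_0}\,n^{q/4-1}$. The ratio tends to zero exactly when each term of (2) is $o(\rho_m(n))$.

- For the first term, this means $m_0\gg n^{1-q/2}$.
- For the second, since $m\le n$, it means $N_{\rm eff}\gg n$. Equivalently, $N\gg\max\{n^2/m,\ n^{2-q/2}\}=n^2/m_0$.
- For the third, it means $m_0\gg n^{q/(q+4)}+n\eta$.

Part (c) follows by substitution in (2). The second exponent is at most $-1/2$ exactly when $q^2+4q-8\le0$. ∎

#### S2.4 Proof of Proposition 1

Fix $L$, let $d$, $m$ and all hidden widths equal $n$, and let $N\le\sqrt n$. Then $n\le n+N_{\rm eff}\le2n$. For any estimator, Case 4 of S2.2 gives a single-network model with independent Gaussian noise and $\|X\|_1\le1$, under which the squared error is at least
$$c\,n^{q/2-1}(\log n)^{-2L-6}$$
with probability at least $1/4$.

This model satisfies the assumptions of (1). Quadratic growth holds with constant 1, since $f^*$ is a network. Also $\|S\|_{\rm op}\le2$, so $\mathbb E\|\theta Y\|_2^2\le2$ whenever $\|\theta\|_F\le1$. The inverse estimate $\widehat g$ in ISL is a network with the same norm constraints, so $\mathbb E\|\widehat g(Y)\|_2^2\le2$ and its error is bounded.

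For any $\Theta\in\mathcal M_q$, the last hidden layer of $f_\Theta(\widehat g(Y))$ has second moment at most 2, as does $\theta_L^TY$. Therefore
$$-4\le\mathbb E\|Y-f_\Theta(\widehat g(Y))\|_2^2-\mathbb E\|Y\|_2^2\le6 .$$
Comparing $\Theta^*_{\rm aug}$ with the true parameter gives $\|f_{\Theta^*_{\rm aug}}-f^*\|^2\le10N/n$. The right side of (1) is thus $O(n^{-1/2}\log^{3/2}n)$. For $q>1$, this is of smaller order than the lower bound. ∎

## References

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics* 12.

Balabdaoui, F. and Chen, J. (2026). Semi-supervised learning in unmatched linear regression using an empirical likelihood approach. arXiv:2601.19649.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields* 113.

Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J. and d'Alché-Buc, F. (2020). Learning output embeddings in structured prediction. arXiv:2007.14703.

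Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J. and d'Alché-Buc, F. (2022). Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958.

Golestaneh, P., Taheri, M. and Lederer, J. (2024). How many samples are needed to train a deep neural network? arXiv:2405.16696.

Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. arXiv:1712.06541.

Hua, D. M., Song, A. and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

Lederer, J. (2024). Statistical guarantees for sparse deep learning. arXiv:2212.05427.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

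Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Shenouda, J., Parhi, R., Lee, K. and Nowak, R. D. (2024). Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. arXiv:2305.16534.

Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for regularized neural networks. arXiv:2006.00294.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Xu, S., Yan, Z. and Li, L. (2026). Statistical learning for latent embedding alignment with application to brain encoding and decoding. arXiv:2603.21042.
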